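# ON THE COMPLETENESS OF OPEN-MINDED BAYESIANISM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sterkenburg and de Heide [12] show that their *forward-looking* Bayesian, who gives new hypotheses no credit for old evidence, converges to the truth once the exact truth is formulated. We ask what is possible if only a *model* containing the truth is proposed. For binary outcomes and almost sure convergence of next-outcome probabilities, we construct a (noneffective) agent that converges whenever the truth lies in a proposed model that some forecasting method can learn. The agent is of Wenmackers and Romeijn's *hybrid* type, so old evidence counts in full. It takes its new hypotheses from the proposed models, and needs only an arbitrarily small reserve of prior probability. We also give a learnable model that no forward-looking agent can learn with hypotheses from that model.

**§1. Introduction.** A standard Bayesian must settle on its hypotheses before it sees any data. Putnam [7] and Shimony [11] held that an inductive method should also respond to hypotheses that are thought of later, and Wenmackers and Romeijn [13] developed this demand into several versions of *open-minded* Bayesianism. Their hybrid agent keeps a reserve of prior probability, the probability of a catch-all. A new hypothesis receives its prior from this reserve, and is then assessed on all the evidence, old and new.

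Sterkenburg and de Heide [12] found that this agent can fail to converge to the truth, because an unending supply of overfitting hypotheses can keep capturing its posterior. Their remedy is the forward-looking agent, for whom old evidence neither supports nor undermines a new hypothesis. They prove that it almost surely converges if the true hypothesis is ever formulated.

That condition is demanding. A rule for formulating hypotheses in response to finite binary data can produce only countably many of them. Even for a coin of unknown bias, the guarantee is therefore silent about all but countably many biases. What inquiry can more reasonably be expected to deliver is a correct *model*, a set of hypotheses of which one is true. Wenmackers and Romeijn work with such sets, and Sterkenburg and de Heide mention their treatment as a further task [12, fn. 2].

Some models are too large for any method to learn. The most we can ask of an open-minded Bayesian is thus that it converge whenever the truth lies in a proposed model that is learnable at all, while drawing its new hypotheses from the proposed models. We call this property *completeness*.

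Our main result, Theorem 4.1, is that the hybrid agent can be complete. For any finite initial hypothesis set and any positive reserve, one policy for spending the reserve works for all data-dependent sequences of proposals. The forward-looking agent cannot match this. Theorem 3.2 gives a learnable model that an agent confined to it can learn only if the posteriors with which its new hypotheses enter can have infinite sum. Old evidence makes this possible on a finite reserve of prior probability. So the feature that makes the hybrid agent vulnerable also gives it a learning power that the forward-looking agent lacks.

The closest earlier completeness results are due to Ryabko [8]. He shows that if any predictor learns a model, then so does a countable mixture of its members, when success means either merger in total variation or vanishing expected average Kullback–Leibler divergence. He leaves other criteria open. (His negative result in [9] concerns regret when the truth may lie outside the model.) Our criterion is that of [12], *weak merger* [5]. Ryabko and Hutter [10] show that it can be destroyed by mixing in a single further hypothesis, one that predicts very well at most times and badly at a few. This is the obstacle that our agent must overcome. Noguchi [6] characterizes the models that are learnable in the sense of weak merger, but does not require the learner to be a mixture of their members.

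Section 2 sets out the framework. Section 3 establishes the limits of looking forward, and Section 4 constructs the complete agent. The proofs are in the appendix.

Our concern is with what is possible in principle. The agent makes noneffective choices, we give no rates of convergence, and convergence always refers to the next outcome. Models are supplied from outside, and the agent decides which of their members to take up, when, and with what prior.

**§2. Models and open-minded Bayesians.**

***2.1. Formal framework: outcomes, hypotheses, and models.*** Outcomes are 0 or 1. A *stream* is an infinite outcome sequence, with initial segments $E^t$. A *node* is a finite outcome sequence. We write $|x|$ for the length of node $x$, and $y\preccurlyeq x$ if $y$ is an initial segment of $x$.

A *hypothesis* is a probability measure $H$ on the streams, and $H(x)$ is the probability that the stream extends $x$. Where the denominators are positive, $H(x\mid y)=H(x)/H(y)$ for nodes $y\preccurlyeq x$, and $H(b\mid x)=H(xb)/H(x)$ for an outcome $b$. A *forecaster* $Q$ assigns to each node $x$ a distribution $Q(\cdot\mid x)$ over the next outcome.

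DEFINITION 2.1. *A forecaster $Q$ learns $H$ if $H$-almost surely (a.s.)*
$$|Q(1\mid E^t)-H(1\mid E^t)|\to0 .$$
*A model is a nonempty set of hypotheses. It is learnable if some forecaster learns all of its members.*

Countable models are learnable, and so is the family of all Bernoulli hypotheses. We impose no topological or measurability conditions on models.

A *model scheme* assigns to each node at most one model, which is said to be *proposed* there. A hypothesis is *available* at $x$ if it belongs to a model proposed at some $y\preccurlyeq x$. The hypothesis schemes of [12] correspond to the case where every proposed model is a singleton.

***2.2. The hybrid open-minded Bayesian.*** This agent starts with a finite nonempty set of hypotheses, whose positive priors $w(H)$ sum to $1-\tau$. The number $\tau\in(0,1)$ is its reserve. At any node it may *formulate* hypotheses that are not yet in its set, with positive priors deducted from the reserve. Hypotheses are never removed and their priors are never changed. Its posterior and forecast at $x$ are
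$$\pi_x(H)=\frac{w(H)H(x)}{\sum_{H'}w(H')H'(x)},\qquad P(1\mid x)=\sum_H\pi_x(H)H(1\mid x),\tag{1}$$
where the sums range over the hypotheses formulated up to and including $x$. Terms with $H(x)=0$ are omitted, and the forecast is $1/2$ if none remain.

A *policy* determines the new hypotheses and priors at $x$ from $x$ and the proposals made up to $x$.

***2.3. The general form, and the forward-looking agent.*** An *open-minded Bayesian over* a parametrized model $\mathcal M$ has at each node a distribution $\pi_x$ over $\mathcal M$, and forecasts by averaging with respect to it. On seeing $b$, it conditionalizes $\pi_x$ to $\pi_x^b$ and then makes room for newcomers:
$$\pi_{xb}=(1-p_{xb})\,\pi_x^b+p_{xb}\,\nu_{xb}.\tag{2}$$
Here $\nu_{xb}$ is any distribution over $\mathcal M$, and $p_{xb}\in[0,1]$ is the *entry posterior*. Both may depend on the data in any way.

A standard Bayesian has all entry posteriors zero. A hybrid agent with hypotheses from $\mathcal M$ also has the form (2).

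So does the forward-looking agent, when its hypotheses forecast like members of $\mathcal M$ from their formulation on. It proceeds like the hybrid agent, but replaces the likelihood of a new hypothesis on past data by the probability that the agent's own forecasts gave to those data. The entry posterior then equals the prior conditional on the current hypothesis set [12, §4.3]. Hence on every stream
$$\sum_{t\ge1}p_{E^t}\le\frac{\tau}{1-\tau}.\tag{3}$$
For the proto-version of [12, §4.2], a finite bound on this sum holds by stipulation.

**§3. The limits of looking forward.** We describe a model that is very easy to learn, and show that no agent over it with summable entry posteriors learns it.

***3.1. The model.*** Divide time into rounds $n=1,2,\dots$. Round $n$ consists of a *trial* of $n+\ell_n+1$ outcomes, followed by a *poll* of $8n^3+1$ outcomes. We choose $\ell_n$ so large that, with probability at least $1/2$ under the Bernoulli-$3/4$ hypothesis, its likelihood ratio against the fair coin reaches $2^n$ within $ℓ_n$ outcomes. This is possible by the law of large numbers.

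A poll is *positive* if most of its outcomes are 1. Let $k_n\le n$ be one plus the number of positive polls before round $n$. Trial $n$ is *triggered* as soon as its first $k_n$ outcomes have all been 1.

EXAMPLE 3.1. *For a set $I$ of positive integers, let $H_I$ give the next outcome the following probability of being* 1.

- *In trial $n$: $3/4$ if $n\in I$ and the trial has been triggered, and $1/2$ otherwise.*
- *In poll $n$: $\frac12+\frac1{4n}$ if $n\in I$, and $\frac12-\frac1{4n}$ otherwise.*

*Let $\mathcal M_0=\{H_I: I\text{ is infinite}\}$.*

We identify sets $I$ with points of Cantor space. Distributions over $\mathcal M_0$ are Borel distributions on the infinite sets.

***3.2. Failure of truth-convergence.***

THEOREM 3.2. *The constant forecast $1/2$ learns every member of $\mathcal M_0$. But for every open-minded Bayesian over $\mathcal M_0$ there is a comeager set of infinite $I$ such that, $H_I$-a.s.,*
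$$\sum_{t\ge1}p_{E^t}=\infty\qquad\text{or}\qquad\limsup_{t\to\infty}|P(1\mid E^t)-H_I(1\mid E^t)|\ge\frac1{16}.$$
*In particular, no forward-looking agent over $\mathcal M_0$ learns $\mathcal M_0$, however its hypotheses and priors are chosen.*

*Proof.* See Appendix 6.2. □

***3.3. Discussion.*** The agent is certain that $I$ has further elements. During a long gap in $I$, the polls keep discrediting its guesses about the next one, so the probabilities $h_n$ that it gives to $n\in I$ accumulate a large sum. In each round, a lucky run of outcomes makes $n\in I$ credible with a chance of order $h_n$. If the gap is long enough, this is nearly certain to mislead the agent at some point.

When that happens, $\mathcal M_0$ still contains hypotheses that fit the past well and forecast correctly. An agent subject to (3) cannot keep giving them enough weight.

The theorem covers standard Bayesians as the case without newcomers. The restriction to hypotheses from the model is essential, here as in [8]: without it, an agent could adopt a successful forecaster as its only hypothesis.

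**§4. Truth-convergence for every learnable model.**

***4.1. The guarantee.***

THEOREM 4.1. *Fix any finite nonempty initial hypothesis set, positive priors for it, and reserve $\tau\in(0,1)$. There is a policy for the hybrid open-minded Bayesian such that the following hold for every model scheme.*

(i) *Every new hypothesis is available when it is formulated, and the new priors sum to at most $\tau/2$ on every stream. At most one new hypothesis is formulated at a node, or two if a model is proposed there. If the model $\{H\}$ is proposed at $x$, then $H$ is in the agent's set at $x$.*

(ii) *For every hypothesis $H^*$, it holds $H^*$-a.s. that if $H^*$ is ever in the agent's set, or a learnable model containing $H^*$ is ever proposed, then*
$$\sum_H\pi_{E^t}(H)\,\bigl|H(1\mid E^t)-H^*(1\mid E^t)\bigr|\to0 .\tag{4}$$

By (1), statement (4) implies that the agent's forecasts converge to the true ones. Nothing is assumed about the other proposed models.

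The construction has two parts. We first extract from the proposals a benchmark forecast. The agent then uses this benchmark to decide when it needs a new hypothesis.

***4.2. The benchmark.*** Fix for each model a forecaster, one that learns all its members if the model is learnable. Along a stream, name each proposal by its *date*, the length of the node where it is made. Write $Q_a$ for the forecaster of the proposal with date $a$.

For $k\ge1$, proposals $a$ and $a'$ *$k$-disagree* at $y$ if both have been made by $y$ and $|Q_a(1\mid y)-Q_{a'}(1\mid y)|>2^{-k}$. The score of $a$ against $a'$ at $x$ is
$$\Delta^k_{a,a'}(x)=a'-a+2^{-k}\sum_y\operatorname{sgn}\bigl(Q_a(1\mid y)-Q_{a'}(1\mid y)\bigr)\Bigl(b_y-\frac{Q_a(1\mid y)+Q_{a'}(1\mid y)}2\Bigr).$$
The sum is over the nodes $y\prec x$ at which they $k$-disagree, and $b_y$ is the outcome following $y$ in $x$. We say that $a$ *$k$-defeats* $a'$ at $x$ if they $k$-disagree at $x$ and $\Delta^k_{a,a'}(x)\ge0$.

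Take the largest $m\in\{0,\dots,|x|\}$ for which some proposal is not $k$-defeated at $x$ for any $1\le k\le m$. The *benchmark* $Q(\cdot\mid x)$ is the forecast of the earliest such proposal. It is $1/2$ if nothing has been proposed.

Scores are antisymmetric, so of two proposals that $k$-disagree at least one is $k$-defeated. Hence for $1\le m\le|x|$,
$$s\text{ is not $k$-defeated at $x$ for any }k\le m\ \Longrightarrow\ |Q(1\mid x)-Q_s(1\mid x)|\le2^{-m}.\tag{5}$$

Selection by pairwise tests is a familiar statistical device [1], and it follows from [6] that a fixed countable union of learnable models is learnable. We need something more, a guarantee that is uniform over proposals not yet made.

DEFINITION 4.2. *A hypothesis $H$ has grade $j\ge0$ at $x$ if $H(x)>0$ and, for the benchmark $Q'$ of every model scheme that agrees with the actual one at all $y\preccurlyeq x$,*
$$H\bigl(\,|H(1\mid E^t)-Q'(1\mid E^t)|>2^{-j}\text{ for some }t\ge|x|\ \bigm|\ x\bigr)\le4^{-j}.$$

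Grades at $x$ depend only on the proposals made up to $x$. Every $H$ with $H(x)>0$ has grade 0. Grade $j$ implies all lower grades, and implies $|H(1\mid x)-Q(1\mid x)|\le2^{-j}$.

LEMMA 4.3. *For every model scheme and every $H^*$, it holds $H^*$-a.s. that if a learnable model containing $H^*$ is proposed, then for each $j$, $H^*$ has grade $j$ at $E^t$ for all large $t$.*

*Proof.* See Appendix 6.3. □

***4.3. The self-correcting open-minded Bayesian.*** When one of its hypotheses departs from the benchmark, the agent tries to outweigh it with a new hypothesis of high grade. This costs little prior if the new hypothesis fits the old evidence well. But the newcomer may go astray in its turn, and the benchmark may itself be wrong for an unknown length of time. Unchecked corrections could therefore exhaust the reserve, or reproduce the overfitting of [12]. The following accounts determine which corrections are made.

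*4.3.1. Shares and claims.* The prior of each formulated hypothesis is divided into finitely many *shares*. A share $u$ has a hypothesis $H_u$, a node of birth $x_u$, a weight $w_u>0$, an integer *rank* $r_u\ge0$, and a *credit* $C_u>0$. Its *mass* at $x$ is $w_uH_u(x)$, and $D_u$ denotes its mass at birth.

Shares are named by *addresses*. An address is either a *root* $(i)$ with $i\ge1$, or a triple $(u,k,n)$ with $u$ an address and $k,n\ge1$. Each address has a fixed *allowance*:
$$A_{(i)}=\tau2^{-i-2},\qquad A_{(u,k,n)}=\frac{A_u}{2^{k+2}n^2}.$$
Since $\sum_{k,n}2^{-k-2}n^{-2}<1/2$, we have
$$\sum_uA_u\le\tau/2.\tag{6}$$

A share $u$ *deviates at scale* $k\ge1$ at a node $x\succ x_u$ if $H_u(x)>0$ and
$$2^{-k}<|H_u(1\mid x)-Q(1\mid x)|\le2^{-k+1}.$$
On its $n$-th deviation at scale $k$, it *files the claim* $v=(u,k,n)$ at the node $x_v=x$. The claim has scale $k$, and its *demand* and credit are
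$$D_v=2^{r_u}n\cdot w_uH_u(x),\qquad C_v=C_u\cdot\frac{\beta_v\Lambda_v}{2^{r_u}n}.\tag{7}$$
Here $\beta_v=4^{r_u}$ if $u$ is not a root and $k\le r_u$, and $\beta_v=1$ otherwise. Further,
$$\Lambda_v=\prod_y\frac{H_u(b_y\mid y)+Q(b_y\mid y)}{2H_u(b_y\mid y)},$$
where $y$ ranges over the $n-1$ earlier nodes at which $u$ deviated at scale $k$. The claim is *admissible* if
$$C_v\ge A_v^{-(k+2)}.\tag{8}$$

Credit thus has two sources. The factor $\beta_v$ is earned when a hypothesis makes a deviation that it regarded as improbable. The factor $\Lambda_v$ is the amount by which its likelihood would have improved, had it moved halfway to the benchmark at its earlier deviations of this scale.

*4.3.2. Specification.* Roots are numbered in order of creation along the stream, and root $(i)$ has rank $i$. To formulate a hypothesis *as a root* at $x$ is to give it a single share with the next root address $(i)$, credit $A_{(i)}^{-(i+2)}$, and a positive weight of at most $2^{-|x|}A_{(i)}^{i+2}$. All remaining choices are settled by a fixed choice function.

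The **self-correcting open-minded Bayesian** is the following hybrid agent.

$(t=0)$ *Initial hypotheses.* These form the first roots. They keep their given priors as weights, and have credit 1.

$(t\ge0)$ *New hypotheses.* At $x=E^t$ the agent takes three steps.

1. *Correction.* Suppose the set $V$ of admissible claims filed at $x$ is nonempty. A *candidate* is an available hypothesis $H$, not yet formulated, with $D_v\le A_vH(x)$ for all $v\in V$. If there is a candidate, take the greatest $j\le|x|$ such that some candidate has grade $j$ at $x$, and formulate such a candidate $H$. Each $v\in V$ is then *met*: it becomes a share of $H$ with weight $D_v/H(x)$, rank $j$, and credit $C_v$. The prior of $H$ is the sum of these weights. Claims that are not met lapse.

2. *Restart.* If all formulated hypotheses give $x$ probability 0, but some available hypothesis does not, formulate as a root such a hypothesis of greatest grade $j\le|x|$.

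3. *Admission.* If a model is proposed at $x$ and has a member not yet formulated, formulate one such member as a root. If some previously formulated hypothesis gives $x$ positive probability, take the weight so small that the new posterior is at most $2^{-|x|}$.

$(t\ge0)$ *Evidence.* The posterior and forecast are given by (1), with the actual likelihoods on all past outcomes.

*4.3.3. Verification.* Each address is used at most once on a stream, and every share other than an initial one has weight at most its allowance. Steps 1 and 2 cannot both apply at a node. Together with (6), this gives part (i) of Theorem 4.1.

Part (ii) rests on two lemmas. The first says that admissible claims are cheap, whatever the truth is.

LEMMA 4.4. *For every model scheme and every $H^*$, $H^*$-a.s. all but finitely many of the roots and admissible claims $v$ on the stream satisfy $D_v\le A_v^2H^*(x_v)$.*

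The second says that the claims that matter are eventually admissible.

LEMMA 4.5. *For every model scheme and every $H^*$, the following hold $H^*$-a.s. on the event that a learnable model containing $H^*$ is proposed and $H^*$ is never in the agent's set.*

(a) *All but finitely many admissible claims are met, and for each $J$ only finitely many shares have rank below $J$.*

(b) *For each $K$, all but finitely many claims of scale at most $K$ are admissible.*

*Proof.* See Appendices 6.4 and 6.5. Theorem 4.1(ii) is derived in Appendix 6.6. □

COROLLARY 4.6. *A model $\mathcal M$ is learnable if and only if it is learned by a hybrid agent whose hypotheses all belong to $\mathcal M$ and who formulates at most one new hypothesis after each outcome. The corresponding statement for forward-looking agents is false.*

*Proof.* If $\mathcal M$ is learnable, apply Theorem 4.1 with initial hypotheses from $\mathcal M$ and the scheme that proposes $\mathcal M$ at the empty node and nothing else. Conversely, the agent's forecasts constitute a forecaster. The last sentence follows from Theorem 3.2. □

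*4.3.4. Discussion.* Theorem 4.1 is consistent with the hybrid agent's failure in [12]. That result shows that some ways of spending the reserve are harmful, whereas for the forward-looking agent every way is safe if the truth is formulated. We have found one way for the hybrid agent that retains this guarantee and extends it to all learnable models. By the converse in Corollary 4.6, it cannot be extended to any other model.

The role of old evidence can be stated exactly. Let any hybrid agent over $\mathcal M_0$ learn $\mathcal M_0$. By Theorem 3.2, for comeager many truths its entry posteriors almost surely have infinite sum. Its new priors have finite sum. So the factor by which old evidence raises the probability of a new hypothesis must be unbounded along the stream.

**§5. Conclusion.** Open-minded Bayesianism can do more than preserve the standard Bayesian's guarantee of convergence. With an arbitrarily small catch-all, an agent who judges every hypothesis on all the evidence can weakly merge with the truth whenever a learnable model containing it is proposed. An agent who neutralizes old evidence, and keeps to the hypotheses of the model, cannot always do so.

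Two questions remain. Our result concerns the next outcome, and since the agent's successive beliefs need not be conditionals of one measure, longer horizons require a separate argument. It would also be of interest to know for which effectively presented models a computable policy exists.

**§6. Appendix: Proofs.**

***6.1. Standard facts.*** For (F1)–(F3) see [2, Chap. 4].

(F1) A nonnegative supermartingale converges a.s. to a finite limit. Its expectation at a stopping time, on the event that this time is finite, is at most its initial value. It ever exceeds $\lambda$ times that value with probability at most $1/\lambda$.

(F2) The ratio $H(E^t)/H^*(E^t)$ is an $H^*$-supermartingale. It tends to 0 $H^*$-a.s. if the two measures are mutually singular.

(F3) (Lévy.) If events $T_n$ are adapted to a filtration $(\mathcal F_n)$, then a.s. infinitely many of them occur if and only if $\sum_n\Pr(T_n\mid\mathcal F_{n-1})=\infty$.

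(F4) (Hoeffding [4].) If $X$ takes values in an interval of length $l$, then $\mathbb Ee^X\le e^{\mathbb EX+l^2/8}$. The mean of $m$ independent binary outcomes departs from its expectation by at least $\eta$ in a given direction with probability at most $e^{-2m\eta^2}$.

(F5) (Blackwell and Dubins [3].) A measure learns every hypothesis that is absolutely continuous with respect to it.

***6.2. Proof of Theorem 3.2.*** Let $I$ be any set. By (F4), the $H_I$-probability that poll $n$ misreports whether $n\in I$ is at most $e^{-n}$. So a.s. all late polls are correct. Then $k_n$ is eventually strictly increasing along $n\in I$, and $\sum_{n\in I}2^{-k_n}<\infty$. By (F3), only finitely many trials $n\in I$ are triggered. Thus $H_I(1\mid E^t)\to1/2$ a.s., which proves the first assertion.

Now fix an agent over $\mathcal M_0$. Call $x$ an *error* if $P(1\mid x)>9/16$. Let $N$ be the number of errors on the stream plus $\sum_tp_{E^t}$. It suffices to show that $H_I(N=\infty)=1$ for comeager many $I$. We first prove this for every *finite* set $F$, although $H_F\notin\mathcal M_0$.

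*Step 1: reduction.* Given a node $z$, modify the agent by setting all entry posteriors to 0 from the first node at which their sum strictly after $z$ would exceed $1/8$. Every stream with $\sum_tp_{E^t}<\infty$ passes through some $z$ for which this changes nothing on that stream. There are countably many nodes. So we may fix $z$, assume
$$\sum_{z\prec y\preccurlyeq x}p_y\le1/8\quad\text{for all }x\succcurlyeq z,\tag{A.1}$$
and prove that there are $H_F(\cdot\mid z)$-a.s. infinitely many errors.

*Step 2: singularity.* Let $P^\infty(\cdot\mid z)$ be the measure on streams through $z$ obtained by multiplying the agent's forecasts, the completed agent measure of [12]. With the convention $p_z=1$ and $\nu_z=\pi_z$, induction on (2) gives
$$P^\infty(x\mid z)\,\pi_x(dI)=\sum_{z\preccurlyeq y\preccurlyeq x}P^\infty(y\mid z)\,p_y\Bigl(\prod_{y\prec y'\preccurlyeq x}(1-p_{y'})\Bigr)H_I(x\mid y)\,\nu_y(dI).\tag{A.2}$$
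Hence $P^\infty(x\mid z)\le R(x)$ for all $x\succcurlyeq z$, where
$$R=\sum_{y\succcurlyeq z}P^\infty(y\mid z)\,p_y\int H_I(\cdot\mid y)\,\nu_y(dI).$$
By (A.1), $R$ has total mass at most $9/8$. The inequality therefore extends to open sets and, by outer regularity, to all Borel sets.

Since $R$ involves only infinite $I$, the event that finitely many polls are positive is null for $R$, and so for $P^\infty(\cdot\mid z)$. It has $H_F$-probability 1. By (F2),
$$P^\infty(E^t\mid z)/H_F(E^t\mid z)\to0\qquad H_F(\cdot\mid z)\text{-a.s.}\tag{A.3}$$

*Step 3: the agent keeps expecting an element.* Consider the rounds $n$ that start after $z$ and lie beyond all elements of $F$. Let round $n$ run from node $x$ to node $x'$, and put $h_n=\pi_x\{I:n\in I\}$. Every $H_I$ with $n\notin I$ forecasts like $H_F$ throughout this round. So (A.2), with $x$ in the role of $z$, gives
$$\frac{P^\infty(x'\mid x)}{H_F(x'\mid x)}\ge(1-h_n)\prod_{x\prec y\preccurlyeq x'}(1-p_y).$$
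The ratio in (A.3) is positive at every finite time. If $\sum_nh_n$ were finite, the last inequality and (A.1) would keep that ratio bounded away from 0 at the ends of rounds. Thus $\sum_nh_n=\infty$ a.s.

*Step 4: lucky runs.* Let $T_n$ be the event that $h_n\ge2^{-n}$, that trial $n$ is triggered, and that within $\ell_n$ outcomes after the trigger the likelihood ratio of Bernoulli-$3/4$ against the fair coin, computed on those outcomes, reaches $1/h_n$.

When the ratio first reaches $1/h_n$, it is at most $3/(2h_n)$. By the choice of $\ell_n$, if $h_n\ge2^{-n}$ then the fair coin produces such a run with probability at least $\frac12\cdot\frac{2h_n}3$. In that case the $H_F$-probability of $T_n$, given the earlier rounds, is at least $2^{-k_n}h_n/3$. Under $H_F$ the $k_n$ are a.s. bounded, and the terms with $h_n<2^{-n}$ have finite sum. By Step 3 and (F3), infinitely many $T_n$ occur a.s.

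We claim that $T_n$ entails an error in round $n$. Let $y_0$ be the node at which the trial is triggered, and $y_1$ the node at which the ratio first reaches $1/h_n$. For $y_0\preccurlyeq y\preccurlyeq y_1$, put $q(y)=\pi_y\{I:n\in I\}$ and $o(y)=(1-q(y))/q(y)$. The forecast at $y$ is $\frac12+\frac14q(y)$. So if none of these nodes is an error, then $o(y)\ge3$ throughout.

All hypotheses agree in the trial until $y_0$. Hence $q(y_0)\ge\frac78h_n$ and $o(y_0)\le8/(7h_n)$. At each later step, conditionalization divides the odds by the likelihood ratio of the outcome, yielding some value $o'$. An entry posterior $p$ then changes $o'$ to a value $o$ with $1+o'\ge(1-p)(1+o)$. As $o\ge1$, this gives $o\le o'/(1-2p)$. By (A.1), the factors $1-2p$ have product at least $3/4$. Therefore
$$3\le o(y_1)\le\frac8{7h_n}\cdot h_n\cdot\frac43<3,$$
a contradiction. This proves $H_F(N=\infty)=1$.

*Step 5: infinite sets.* For $i\ge1$, let $U_i=\{I:H_I(N>i)>1-1/i\}$. The variable $N$ is the increasing limit of its partial sums through round $n$, whose distribution depends only on $I\cap\{1,\dots,n\}$. So $U_i$ is open. It contains all finite sets, and so is dense. The infinite members of $\bigcap_iU_i$ form the required comeager set. □

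***6.3. Proof of Lemma 4.3.*** From here on, probabilities and expectations refer to $H^*$ unless stated otherwise. Condition on a node $z$ of positive probability at which a learnable model containing $H^*$ is proposed, and let $s=|z|$. Fix $j$.

Call a node $y$ *close* if $|Q_s(1\mid y)-H^*(1\mid y)|\le2^{-j-3}$. Almost surely all late nodes are close. By a *defeat* we mean a $k$-defeat of $s$ with $k\le j+1$.

Suppose $a$ and $s$ $k$-disagree at a close node, where $k\le j+1$. The next increment of $\Delta^k_{a,s}$ lies in an interval of length $2^{-k}$. Its mean is at most
$$-2^{-k}\bigl(2^{-k-1}-2^{-k-2}\bigr)=-4^{-k}/4 .$$
By (F4), its exponential has mean at most $\rho:=\exp(-4^{-j-1}/8)<1$.

Start at any $x\succcurlyeq z$, and count defeats only for as long as all nodes from $x$ on are close. If $a$ has been proposed by $x$, Markov's inequality bounds the probability that the $n$-th $k$-disagreement from $x$ on is a counted defeat by $\rho^{n-1}\exp\Delta^k_{a,s}(x)$. The finitely many proposals made by $x$ therefore inflict a finite expected number of counted defeats.

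A proposal with date $a>|x|$ starts with score $s-a$. By the same bound, all such proposals together inflict an expected number of at most
$$\varepsilon(|x|):=\frac{j+1}{1-\rho}\sum_{a>|x|}e^{s-a}.$$
This holds for every continuation of the scheme beyond $x$. Since there are countably many $x$, it follows that under the actual scheme there are a.s. only finitely many defeats.

Let $B_t$ be the event that, under the actual scheme, some $E^{t'}$ with $t'\ge t$ is not close or is the site of a defeat. These events decrease to a null event. So $H^*(B_t\mid E^t)$ is a nonnegative supermartingale whose mean tends to 0, and it tends to 0 a.s.

Finally, let $t\ge\max(s,j+1)$, and take any scheme that agrees with the actual one up to $E^t$. By (5), its benchmark is within $2^{-j-1}+2^{-j-3}<2^{-j}$ of $H^*$ at every close node $y\succcurlyeq E^t$ without a defeat. Closeness, and defeats by proposals of date at most $t$, are the same under both schemes. The probability in Definition 4.2 is therefore at most $H^*(B_t\mid E^t)+\varepsilon(t)$. This bound does not depend on the continuation, and a.s. it is eventually below $4^{-j}$. □

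***6.4. Proof of Lemma 4.4.*** Fix the scheme. For an address $v$, let $X_v$ be the set of nodes at which $v$ is created as a root or filed as a claim. No member of $X_v$ extends another. Writing $D_v(x)$ and $C_v(x)$ for the values at $x\in X_v$, we show by induction on addresses that
$$\sum_{x\in X_v}D_v(x)C_v(x)\le1.\tag{A.4}$$

For initial roots this is immediate. For other roots $D_v(x)C_v(x)\le2^{-|x|}$, and these numbers sum to at most 1 over $X_v$.

Let $v=(u,k,n)$. Fix a node $z$ at which $u$ is born as a share, with $H_u(z)>0$. Define a probability measure $G$ on the streams through $z$ as follows. It forecasts by $(H_u+Q)/2$ where $u$ deviates at scale $k$, by $H_u$ at all other nodes of positive $H_u$-probability, and arbitrarily elsewhere. If $v$ is filed at $x\succ z$, then $G(x)=\Lambda_vH_u(x\mid z)$. So (7) gives
$$D_v(x)C_v(x)=D_u(z)C_u(z)\,\beta_v\,G(x).$$

The sum of $G(x)$ over these $x$ is at most the $G$-probability that $u$ ever deviates at scale $k$. This equals the $H_u(\cdot\mid z)$-probability of the same event, because the two measures agree until the first such deviation. That probability is at most $1/\beta_v$. Indeed, if $\beta_v>1$, then $H_u$ has grade $r_u$ at $z$, and a deviation at scale $k\le r_u$ exceeds $2^{-r_u}$. Thus the nodes $x\succ z$ contribute at most $D_u(z)C_u(z)$. Summing over $z$ completes the induction.

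By (A.4), the nodes $x\in X_v$ with $H^*(x)<A_vD_v(x)C_v(x)$ have total probability at most $A_v$. By (6) and the Borel–Cantelli lemma, a.s. all but finitely many roots and claims on the stream satisfy $D_v\le H^*(x_v)/(A_vC_v)$. Admissible claims and noninitial roots have $C_v\ge A_v^{-3}$, and the lemma follows. □

***6.5. Proof of Lemma 4.5.*** (a) By Lemma 4.4, at all late nodes every admissible claim satisfies $D_v\le A_vH^*(x_v)$. On the event in question, $H^*$ is eventually available and is never formulated. So it is a candidate at every late node with admissible claims, and these claims are met. By Lemma 4.3, the ranks assigned to them tend to infinity. Only finitely many shares are born at each node, and root $(i)$ has rank $i$. This proves (a).

(b) Fix $K$ and put $c=4^{-K}/2$. Call a node $y$ *accurate* if $|Q(1\mid y)-H^*(1\mid y)|\le c/2$.

*Step 1: deviations earn credit.* Suppose $u$ deviates at a scale $k\le K$ at an accurate node $y$. Let $d=|H_u(1\mid y)-Q(1\mid y)|$, so that $d^2>2c$. The factor that this node contributes to $1/\Lambda_v$, for later claims $v$ of $u$ at scale $k$, is
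$$f(b)=\frac{2H_u(b\mid y)}{H_u(b\mid y)+Q(b\mid y)}\in[0,2].$$
With $\sigma=H_u(1\mid y)+Q(1\mid y)\in(0,2)$, direct calculation gives
$$\sum_bQ(b\mid y)f(b)=1-\frac{d^2}2\Bigl(\frac1\sigma+\frac1{2-\sigma}\Bigr)\le1-d^2 .$$
Replacing $Q$ by $H^*$ in this average changes it by at most $c$. Hence
$$\sum_bH^*(b\mid y)f(b)\le1-c.\tag{A.5}$$

*Step 2: localization.* Put
$$\Gamma=\sum_{k\le K}\sum_{n\ge1}n\,(2^{k+2}n^2)^{K+2}(1-c)^{n-1}<\infty,$$
and choose $J\ge K+2$ with $2^{-J}\Gamma\le1/2$.

Fix a nonempty node $z$ of positive probability. Call $x\succcurlyeq z$ *calm* if every $y$ with $z\preccurlyeq y\preccurlyeq x$ is accurate, and every share born at such a $y$ has rank at least $J$. By Lemma 4.3 and part (a), almost every stream in our event passes through some $z$ from which on all its nodes are calm. So it suffices to show that, given $z$, a.s. only finitely many inadmissible claims of scale at most $K$ are filed at calm nodes.

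Call a claim *relevant* if it has scale at most $K$ and is filed at a calm node. Define the *deficit* of a share or claim by
$$Y_v=A_v^{-(K+2)}/C_v .$$
By (8), an inadmissible relevant claim has $Y_v>1$. We finish by showing that the total deficit of the relevant claims has finite expectation given $z$.

*Step 3: one generation.* For $v=(u,k,n)$, equation (7) gives
$$Y_v=Y_u\cdot\frac{2^{r_u}}{\beta_v}\cdot n\,(2^{k+2}n^2)^{K+2}\cdot\frac1{\Lambda_v}.$$
Suppose $u$ is born at a calm node, and fix $k\le K$. By (A.5), the running product of the factors $f/(1-c)$, taken over the deviations of $u$ at scale $k$ at calm nodes, is a nonnegative supermartingale. By (F1), given the birth node,
$$\mathbb E\bigl[\Lambda_v^{-1}\,\mathbf 1\{v\text{ is filed at a calm node}\}\bigr]\le(1-c)^{n-1}.$$
This bounds the expected total deficit of the relevant claims filed by $u$, given its birth node, as follows.

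- If $u$ is not a root, then $r_u\ge J>K$ and $\beta_v=4^{r_u}$. The bound is $\Gamma2^{-r_u}Y_u\le Y_u/2$.
- If $u$ is the root $(i)$, then it is not initial, $i\ge K+2$, and $Y_u=A_u^{i-K}$. Since $2^i\le1/A_u$, the bound is $\Gamma2^iA_u^{i-K}\le\Gamma A_u$.

There are also finitely many shares born before $z$. For these, finitely many factors of $1/\Lambda_v$ are fixed by $z$, and the remaining ones obey (A.5). Their relevant claims thus have a finite expected total deficit $M_z$.

*Step 4: all generations.* A share $u$ that is born at a calm node and is not a root was itself an admissible claim. If its scale exceeds $K$, then (8) gives $Y_u\le A_u$. Otherwise it was a relevant claim.

Let roots have depth 0, and let $(u,k,n)$ have depth one more than $u$. Let $Z_g$ be the expected total deficit, given $z$, of the relevant claims of depth at most $g$. Sorting these claims by the share that files them, Step 3 yields
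$$Z_0=0,\qquad Z_g\le M_z+\Bigl(\Gamma+\frac12\Bigr)\sum_uA_u+\frac12Z_{g-1}.$$
By (6), the $Z_g$ are bounded. Monotone convergence completes the proof. □

***6.6. Proof of Theorem 4.1(ii).*** We treat two events separately.

*The truth is at some point in the agent's set.* Let $w^*>0$ be its prior. For a share $u$, put $R_u(t)=w_uH_u(E^t)/H^*(E^t)$ from its birth on, and $R_u(t)=0$ before. By (F1) and (F2), $R_u$ is a.s. bounded, and it ever exceeds $1/A_u$ times its value at birth with probability at most $A_u$. By Lemma 4.4, (6), and the Borel–Cantelli lemma, a.s. $\sup_tR_u(t)\le A_u$ for all but finitely many shares. Hence
$$\sum_u\sup_tR_u(t)<\infty\quad\text{a.s.}\tag{A.6}$$

For any hypothesis $H$, let $L_t=H(E^t)/H^*(E^t)$. The forecast of $(H+H^*)/2$ differs from that of $H^*$ by
$$\frac{L_t}{1+L_t}\,\bigl|H(1\mid E^t)-H^*(1\mid E^t)\bigr|,$$
read as 0 when $L_t=0$. This tends to 0 a.s. by (F5), and $L_t$ is a.s. bounded. Under the fixed scheme, only countably many hypotheses are formulated over all nodes. So a.s. every term of
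$$\frac1{w^*}\sum_uR_u(t)\,\bigl|H_u(1\mid E^t)-H^*(1\mid E^t)\bigr|$$
tends to 0. By (A.6) and dominated convergence, so does the sum. Once $H^*$ is formulated, the denominator in (1) is at least $w^*H^*(E^t)$, so this sum bounds the left side of (4).

*A learnable model containing the truth is proposed, but the truth is never in the agent's set.* Once $H^*$ is available, the restart step a.s. ensures that some formulated hypothesis has positive likelihood before the admission step. In particular, the posterior is defined.

Fix $K$ and $L$. By Lemma 4.5(a), only finitely many claims $(u,k,n)$ with $k\le K$ have $2^{r_u}n<L$. By both parts of that lemma, at every sufficiently late node $x$ all claims of scale at most $K$ are met.

Consider a share born before such an $x$, with positive mass, whose forecast differs from the benchmark by more than $2^{-K}$. It files a claim of scale at most $K$. This claim becomes a new share with at least $L$ times its mass. Distinct shares file distinct claims, so all such shares together hold a posterior of at most $1/L$.

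A hypothesis formulated at a late node $x$ by correction or restart has grade $K$, since $H^*$ is eligible in either step and has that grade by Lemma 4.3. Its forecast is thus within $2^{-K}$ of the benchmark. A hypothesis formulated by admission has posterior at most $2^{-|x|}$. Altogether, at all late nodes,
$$\sum_H\pi_x(H)\,|H(1\mid x)-Q(1\mid x)|\le2^{-K}+\frac1L+2^{-|x|}.$$
Here $K$ and $L$ are arbitrary, and $|Q(1\mid E^t)-H^*(1\mid E^t)|\to0$ by Lemma 4.3. This proves (4). □
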